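\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[bookmarks=false]{hyperref}
\usepackage{cite}
\usepackage[boxruled]{algorithm2e}

\numberwithin{equation}{section}

\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The number of projections needed to find near-stationary points of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method of \cite{dd} for approaching an $\varepsilon$-stationary point of a constrained $L$-Lipschitz convex problem projects onto the constraint set after every stochastic subgradient. In this note, we determine how many projections the task requires, including the leading constant. With no growth or regularity assumption, one can converge linearly to an $\varepsilon$-stationary point, with any ratio above $\frac{L-\varepsilon}{L+\varepsilon}$ per projection. No randomized algorithm has a better dimension-free ratio, and $\widetilde O(L^2/\varepsilon^2)$ stochastic subgradients suffice to attain the resulting optimal number of projections.
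\end{abstract}

\section{Introduction}
Making the gradient of a convex function small is usually accomplished through regularization. Nesterov \cite{nest} adds a single quadratic to the objective, while Allen-Zhu \cite{az} adds logarithmically many, of increasing strength. For nonsmooth functions the goal has to be relaxed, since no fixed number of oracle calls can guarantee a point with a small subgradient \cite{ks}. Davis and Drusvyatskiy \cite{dd} showed that gradual regularization still succeeds if one only asks to be \emph{near} such a point.

Their setting, and ours, is the problem
\begin{equation}\label{eqn:problem}
\min_{x\in\cX}~g(x),
\end{equation}
in which $g\colon\R^d\to\R$ is convex and $L$-Lipschitz, and $\cX$ is a closed convex set accessed through its projection $\proj_\cX$. Let $\varphi$ be the sum of $g$ and the indicator function of $\cX$. Progress is measured by the Moreau envelope
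$$\varphi_{1/\rho}(x)=\min_y~\left\{\varphi(y)+\tfrac{\rho}{2}\|y-x\|^2\right\}.$$
If $\hat x=\prox_{\varphi/\rho}(x)$ is the minimizer on the right, then
\begin{equation}\label{eqn:moreau}
\nabla\varphi_{1/\rho}(x)=\rho(x-\hat x)\in\partial\varphi(\hat x).
\end{equation}
The inequality $\|\nabla\varphi_{1/\rho}(x)\|\le\varepsilon$ therefore places $x$ within distance $\varepsilon/\rho$ of a point that is \emph{$\varepsilon$-stationary}, meaning $\dist(0;\partial\varphi(\hat x))\le\varepsilon$. When $\cX$ has diameter $D$, the algorithm of \cite{dd} ensures $\EE\|\nabla\varphi_{1/\rho}(x)\|\le\varepsilon$ with
\begin{equation}\label{eqn:old}
O\left(\frac{L^2+\rho^2D^2}{\varepsilon^2}\cdot\log^3\frac{\rho D}{\varepsilon}\right)
\end{equation}
stochastic subgradients and as many projections. These two operations can differ enormously in cost: the first may read one data point, while the second may require an eigenvalue decomposition. How many of the projections are really needed?

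The closest earlier work concerns function values. Building on gradient sliding \cite{lan}, the algorithm MOPES of Thekumparampil, Jain, Netrapalli, and Oh \cite{mopes} finds a feasible point of expected suboptimality $\delta$ with $O(LD/\delta)$ projections and $O(L^2D^2/\delta^2)$ stochastic subgradients. One could run it inside gradual regularization. The errors of the rounds add up, however, so each round must be solved to an accuracy well below $\varepsilon$, and this route suggests a bound of order $\frac L\varepsilon\log^2\frac{\rho D}{\varepsilon}$. A single logarithm is familiar for \emph{sharp} problems, where geometrically decaying stepsizes \cite{goffin} and restarted smoothing \cite{gps,hops} converge linearly. Projections have also been counted in other models, with an explicit constraint function \cite{deng} or with a weak proximal oracle \cite{garber}.

We show that for the purpose of near-stationarity, every problem \eqref{eqn:problem} is as easy as a sharp one. Let $\Delta$ be a bound on the initial gap $\varphi(x_0)-\inf\varphi$, and set
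$$\kappa:=\frac{\rho\Delta}{\varepsilon^2}\qquad\textrm{and}\qquad \omega:=\log\frac{L+\varepsilon}{L-\varepsilon}\approx\frac{2\varepsilon}{L}.$$
Let $N^*$ be the least number of projections with which a randomized algorithm can guarantee $\EE\|\nabla\varphi_{1/\rho}(x)\|\le\varepsilon$ in every dimension. For all $\varepsilon\le L/2$ and $\kappa\ge3$, we prove
\begin{equation}\label{eqn:answer}
\frac{\log\kappa-9}{\omega}~\le~N^*~\le~\frac{\log\kappa+2\log\log\kappa+O(1)}{\omega}.
\end{equation}
The upper bound is attained with $\widetilde O(L^2/\varepsilon^2)$ stochastic subgradients, whereas the lower bound holds even if $g$ is known completely.\footnote{Logarithms are natural. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log\kappa$.} If a diameter bound is given in place of $\Delta$, the same estimates hold with $\kappa=\rho D/\varepsilon$, and with $10$ in place of $9$.

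The algorithm uses no regularization. It alternates between over-relaxed proximal steps and over-relaxed projections, while the stepsize decays geometrically. When the decay is tied to the relaxation parameter in the right way, an indefinite quadratic form in the subgradient and the normal vector is nonincreasing, and consequently no error accumulates from one scale to the next. The iteration is a relative of Peaceman--Rachford splitting \cite{lm}. Its relaxation parameter has the form found by Young \cite{young} for successive over-relaxation, and by F\"alt and Giselsson \cite{fg} for alternating projections between two subspaces.

\subsection{Convergence Guarantees}
We access $g$ through a stochastic oracle with the following properties.
\begin{enumerate}
\item[(A1)] Independent samples $\xi_1,\xi_2,\ldots$ from a distribution $P$ are available.
\item[(A2)] A measurable map $G$ satisfies $\EE_\xi[G(x,\xi)]\in\partial g(x)$ for every $x\in\R^d$.
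\item[(A3)] We have $\EE_\xi\|G(x,\xi)\|^2\le L^2$ for every $x\in\R^d$.
\end{enumerate}
These are the assumptions of \cite{dd}, except that we impose them at infeasible points as well. As in \cite{mopes}, the oracle will be called outside $\cX$ between consecutive projections. We write $N_\cX(y)$ for the normal cone to $\cX$ at $y$.

Both of our methods depend on parameters $s\in(0,1)$ and $\tau_0>0$, from which we define
$$q:=\frac{1-s}{1+s}\qquad\textrm{and}\qquad\tau_k:=q^k\tau_0.$$
The reader should think of $s$ as slightly smaller than $\varepsilon/L$. For vectors $a,b\in\R^d$, define
$$m(a,b):=a+(1-s)b\qquad\textrm{and}\qquad E(a,b):=\|m(a,b)\|^2-s^2\|a\|^2.$$
If $a\in\partial g(y)$ and $b\in N_\cX(y)$, then $m(a,b)$ is a subgradient of $\varphi$ at $y$ with squared norm at most $s^2L^2+E(a,b)$. Our aim is thus to keep the energy $E$ small. Everything rests on the following identities.

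\begin{lem}[Energy identities]\label{lem:energy}
Suppose that sequences $x_k,y_k,a_k,b_k$ in $\R^d$ satisfy, for all $k\geq 0$,
\begin{equation}\label{eqn:relations}
x_k-y_k=\tau_k(a_k+b_k)\qquad\textrm{and}\qquad y_k-x_{k+1}=\tau_k(a_{k+1}+qb_k).
\end{equation}
Then we have
\begin{align}
E(a_{k+1},b_k)-E(a_k,b_k)&=-\tfrac{1-s^2}{\tau_k}\langle a_{k+1}-a_k,\,x_{k+1}-x_k\rangle,\label{eqn:energy_a}\\
E(a_{k+1},b_{k+1})-E(a_{k+1},b_k)&=-\tfrac{1-s^2}{\tau_k}\langle b_{k+1}-b_k,\,y_{k+1}-y_k\rangle.\label{eqn:energy_b}
\end{align}
\end{lem}
\begin{proof}
Since $1+q=\frac{2}{1+s}$, expanding the square gives
$$E(a,b)=(1-s^2)\left(\|a\|^2+(1+q)\langle a,b\rangle+q\|b\|^2\right).$$
Adding consecutive relations in \eqref{eqn:relations} and using $\tau_{k+1}=q\tau_k$, we obtain
\begin{align}
x_k-x_{k+1}&=\tau_k\left(a_k+a_{k+1}+(1+q)b_k\right),\notag\\
y_k-y_{k+1}&=\tau_k\left((1+q)a_{k+1}+qb_k+qb_{k+1}\right).\label{eqn:ystep}
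\end{align}
Take the inner product of the first line with $a_{k+1}-a_k$ and of the second with $b_{k+1}-b_k$.
\end{proof}

To isolate the mechanism, suppose first that the proximal map of $g$ can be evaluated exactly. We will return to the stochastic oracle afterwards.
\smallskip

\begin{algorithm}[H]
\KwData{Initial point $x_0\in\cX$, parameters $s\in(0,1)$ and $\tau_0>0$.}
Set $z_0=y_0=x_0$.

{\bf Step} $k=0,1,\ldots$:
\begin{equation*}\left\{
\begin{aligned}
x_{k+1}&=\prox_{\tau_kg}(z_k), &\qquad z_k'&=x_{k+1}+q(x_{k+1}-z_k)\\
y_{k+1}&=\proj_\cX(z_k'), & z_{k+1}&=y_{k+1}+q(y_{k+1}-z_k')
\end{aligned}\right\}.
\end{equation*}
\caption{Over-relaxed splitting with geometric stepsizes}
\label{alg:exact}
\end{algorithm}
\smallskip

The next theorem asks for $g$ to be bounded below on $\R^d$. This can always be arranged when a number $c\le\inf\varphi$ is known, because replacing $g$ by $\max\{g,c\}$ leaves $\varphi$ unchanged.

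\begin{thm}[Linear convergence to an $\varepsilon$-stationary point]\label{thm:exact}
Suppose that
$$s^2L^2+\frac{g(x_0)-\inf g}{\tau_0}\le\varepsilon^2.$$
Then the iterates $y_k$ of Algorithm~\ref{alg:exact} converge to a point $y_\infty$ satisfying
$$\dist(0;\partial\varphi(y_\infty))\le\varepsilon\qquad\textrm{and}\qquad\|y_k-y_\infty\|\le\frac{\varepsilon\tau_0}{s}\left(\frac{1-s}{1+s}\right)^k\quad\textrm{for all }k\geq 0.$$
\end{thm}
\begin{proof}
Set $a_0=b_0=0$ and define
$$a_{k+1}:=\frac{z_k-x_{k+1}}{\tau_k}\in\partial g(x_{k+1}),\qquad b_{k+1}:=\frac{z_k'-y_{k+1}}{\tau_{k+1}}\in N_\cX(y_{k+1}).$$
Then $z_k'=x_{k+1}-\tau_{k+1}a_{k+1}$ and $z_k=y_k-q\tau_kb_k$, and so \eqref{eqn:relations} holds. By monotonicity of $N_\cX$ and of $\partial g$, the right side of \eqref{eqn:energy_b} is nonpositive for $k\ge0$, and that of \eqref{eqn:energy_a} is nonpositive for $k\ge1$. For the remaining term, the subgradient inequality gives $-\langle a_1,x_1-x_0\rangle\le g(x_0)-\inf g$. Since $E(a_0,b_0)=0$, none of the energies exceeds $(g(x_0)-\inf g)/\tau_0$. Together with $\|a_k\|\le L$, this yields
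$$\|m(a_{k+1},b_k)\|\le\varepsilon\qquad\textrm{and}\qquad\|m(a_{k+1},b_{k+1})\|\le\varepsilon.$$
Equation \eqref{eqn:ystep} says that $y_k-y_{k+1}$ is $\frac{\tau_k}{1+s}$ times the sum of these two vectors. Hence $y_k$ converges, with
$$\|y_k-y_\infty\|\le\frac{2\varepsilon\tau_k}{(1+s)(1-q)}=\frac{\varepsilon\tau_k}{s}.$$
The pairs $(a_k,b_k)$ are bounded, so \eqref{eqn:relations} implies $x_k\to y_\infty$ as well. Any limit point $(a,b)$ satisfies $a\in\partial g(y_\infty)$ and $b\in N_\cX(y_\infty)$. Thus $m(a,b)\in\partial\varphi(y_\infty)$, and its norm is at most $\varepsilon$.
\end{proof}

Every $s<\varepsilon/L$ is admissible once $\tau_0$ is large, which gives every ratio above $\frac{L-\varepsilon}{L+\varepsilon}$. For sharp problems, the limit is an exact solution.

\begin{cor}[Sharp problems]\label{cor:sharp}
Suppose that $g$ is bounded below and that, for some $\alpha\in(0,L]$, we have $\varphi-\min\varphi\ge\alpha\cdot\dist(\cdot\,;\argmin\varphi)$. Then for any $s<\alpha/L$ and all large $\tau_0$, Algorithm~\ref{alg:exact} converges linearly to a minimizer, with ratio $\frac{1-s}{1+s}$.
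\end{cor}
\begin{proof}
Subgradients of $\varphi$ at nonoptimal points have norm at least $\alpha$. Apply Theorem~\ref{thm:exact} with any $\varepsilon\in(sL,\alpha)$.
\end{proof}

For example, let $g=\dist(\cdot\,;\cC)$ for a closed convex set $\cC$ that satisfies $\dist(x;\cC)\ge\sin\vartheta\cdot\dist(x;\cC\cap\cX)$ for $x\in\cX$. We then reach the intersection with any ratio above $\frac{1-\sin\vartheta}{1+\sin\vartheta}$. This is the rate established in \cite{fg} for subspaces and extended locally to manifolds in \cite{fg2}; here it is global and requires no smoothness of the sets.

We now turn to the stochastic oracle. The proximal step will be approximated by Algorithm~\ref{alg:inner}, which is the stochastic subgradient method for $g+\frac1{2\tau}\|\cdot-z\|^2$. We must return its last iterate, since Lemma~\ref{lem:energy} needs the relation $\tilde x+\tau\tilde a=z$ to hold exactly. Optimal last-iterate guarantees go back to \cite{jnn}. The linearly decaying steps below, and the moving comparator used to analyze them, come from \cite{zg,dcmm}.
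\smallskip

\begin{algorithm}[H]
\KwData{Center $z\in\R^d$, stepsize $\tau>0$, integer $T\ge1$.}
Set $h_0=0$ and $w_0=z$. Set $\theta_t=\frac2{t+2}$ for $t<T$ and $\theta_t=\frac{2T-1-t}{T^2}$ for $t\ge T$.

{\bf Step} $t=0,\ldots,2T-1$:
\begin{equation*}\left\{
\begin{aligned}
&\textrm{Draw }\xi_t\sim P\\
&\textrm{Set }h_{t+1}=(1-\theta_t)h_t+\theta_tG(w_t,\xi_t)\quad\textrm{and}\quad w_{t+1}=z-\tau h_{t+1}
\end{aligned}\right\}.
\end{equation*}
{\bf Return:} $(\tilde x,\tilde a)=(w_{2T},h_{2T})$.
\caption{Stochastic proximal step ${\rm SP}(z,\tau,T)$}
\label{alg:inner}
\end{algorithm}

\begin{lem}[Quality of the stochastic proximal step]\label{lem:inner}
The output of Algorithm~\ref{alg:inner} satisfies $\tilde x+\tau\tilde a=z$ and $\EE\|\tilde a\|^2\le L^2$. Moreover, there are random affine functions $\tilde\ell$ and $\tilde n$ such that $\tilde\ell\le g$, $\nabla\tilde\ell+\nabla\tilde n=\tilde a$, $\EE\,\tilde n(u)=0$ for every fixed $u$, and
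$$\EE\|\nabla\tilde n\|^2\le\frac{5L^2}{T},\qquad\qquad\EE\big[(g-\tilde\ell-\tilde n)(\tilde x)\big]\le\frac{20\tau L^2}{T}.$$
\end{lem}
\begin{proof}
We will repeatedly use the following implication, valid for any real sequence $r_t$ and $B\ge0$:
\begin{equation}\label{eqn:recursion}
r_{t+1}\le(1-\theta_t)r_t+\theta_t^2B\quad\textrm{for all }t\qquad\Longrightarrow\qquad r_T\le\tfrac{4B}T\quad\textrm{and}\quad r_{2T}\le\tfrac{5B}T.
\end{equation}
Indeed, for $t<T$ we have $(t+1)(t+2)r_{t+1}\le t(t+1)r_t+4B$, and for $t\ge T$ we have $\theta_t\le1/T$.

Let $\Phi:=g+\frac1{2\tau}\|\cdot-z\|^2$, with minimizer $w^*$, and put $G_t:=G(w_t,\xi_t)$ and $H_t:=G_t-h_t$. Write $\EE_t$ for the expectation given $\xi_0,\ldots,\xi_{t-1}$. Then $w_{t+1}=w_t-\tau\theta_tH_t$ and $\EE_tH_t\in\partial\Phi(w_t)$. Convexity of the squared norm gives $\EE\|h_t\|^2\le L^2$, whence $\EE\|H_t\|^2\le4L^2$. Define affine functions $l_t$, of slope $h_t$, by
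$$l_0:=0,\qquad l_{t+1}:=(1-\theta_t)l_t+\theta_t\big(g(w_t)+\langle G_t,\cdot-w_t\rangle\big).$$
Let $\bar l_t$ be defined in the same way with $\EE_tG_t$ in place of $G_t$, and set $\tilde\ell:=\bar l_{2T}$ and $\tilde n:=l_{2T}-\bar l_{2T}$. Since $\theta_0=1$, the function $\tilde\ell$ is a convex combination of minorants of $g$. The value $\tilde n(u)$ is a sum of martingale differences, and \eqref{eqn:recursion} applied to $r_t=\EE\|\nabla l_t-\nabla\bar l_t\|^2$ with $B=L^2$ gives the bound on $\nabla\tilde n$.

The quadratic $l_t+\frac1{2\tau}\|\cdot-z\|^2$ is minimized at $w_t$; call its minimal value $\psi_t$. The quantity left to estimate is $\EE[\Phi(w_{2T})-\psi_{2T}]$. At the point $w_t$, the next quadratic has value $(1-\theta_t)\psi_t+\theta_t\Phi(w_t)$ and gradient $\theta_tH_t$. Therefore
$$\psi_{t+1}=(1-\theta_t)\psi_t+\theta_t\Phi(w_t)-\tfrac{\tau\theta_t^2}2\|H_t\|^2,$$
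and \eqref{eqn:recursion} with $B=2\tau L^2$ yields
\begin{equation}\label{eqn:dual}
\Phi(w^*)-\EE\psi_{2T}\le10\tau L^2/T.
\end{equation}
Next, strong convexity gives $\tau\langle\EE_tH_t,w_t-w^*\rangle\ge\|w_t-w^*\|^2$. Hence \eqref{eqn:recursion} applies to $r_t=\EE\|w_t-w^*\|^2$ with $B=4\tau^2L^2$, and shows $\EE\|w_T-w^*\|^2\le16\tau^2L^2/T$. For $t\ge T$, define
$$u_T:=w^*,\qquad p_T:=\tfrac1T(w_T-w^*),\qquad u_{t+1}:=u_t+p_t,\qquad p_{t+1}:=p_t-\tfrac\tau{T^2}H_t.$$
By induction $w_t-u_t=(2T-t)p_t$, and in particular $u_{2T}=w_{2T}$. Convexity now implies
$$\Phi(u_{t+1})-\Phi(u_t)\le\frac{\Phi(w_t)-\Phi(u_t)}{2T-t}\le\EE_t\langle H_t,p_t\rangle=\EE_t\left[\tfrac{T^2}{2\tau}\left(\|p_t\|^2-\|p_{t+1}\|^2\right)+\tfrac\tau{2T^2}\|H_t\|^2\right].$$
Summing over $T\le t<2T$ gives $\EE\Phi(w_{2T})-\Phi(w^*)\le(8+2)\tau L^2/T$. Adding \eqref{eqn:dual} finishes the proof.
\end{proof}

If Algorithm~\ref{alg:inner} simply replaced the proximal step of Algorithm~\ref{alg:exact}, its full error would enter the energy at every iteration. We instead move only a fraction $1-q$ of the way towards its output, and we extrapolate the center $z$ so as to preserve \eqref{eqn:relations}. The error of the proximal step then enters with a factor of order $s^2$. This averaging is the aggregation of approximate subgradients familiar from bundle methods \cite{hul}.
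\smallskip

\begin{algorithm}[H]
\KwData{Initial point $x_0\in\cX$, parameters $s\in(0,\frac12]$ and $\tau_0>0$, integers $N,T\ge1$.}
Set $y_0=x_0$ and $a_0=0$.

{\bf Step} $k=0,\ldots,N-1$:
\begin{equation*}\left\{
\begin{aligned}
(\tilde x_k,\tilde a_k)&={\rm SP}\left(x_k+s^{-1}(y_k-x_k),\,\tau_k,\,T\right)\\
(x_{k+1},a_{k+1})&=q\,(x_k,a_k)+(1-q)\,(\tilde x_k,\tilde a_k)\\
y_{k+1}&=\proj_\cX(x_{k+1}-\tau_{k+1}a_{k+1})
\end{aligned}\right\}.
\end{equation*}
{\bf Return:} $y_N$.
\caption{Stochastic over-relaxed splitting}
\label{alg:stoch}
\end{algorithm}
\smallskip

For the analysis, put $b_k:=\tau_k^{-1}(x_k-y_k)-a_k$, which lies in $N_\cX(y_k)$, and abbreviate
$$\sigma:=sL,\qquad\mu_k:=\frac{\tau_k}{2s(1-s)},\qquad m_k:=m(a_k,b_k),\qquad M_k:=\left(\EE\|m_k\|^2\right)^{1/2}.$$
Lemma~\ref{lem:inner} implies $\EE\|a_k\|^2\le L^2$, and the definitions give
\begin{equation}\label{eqn:xy}
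x_k-y_k=2s\mu_k(m_k-sa_k).
\end{equation}
Let $\tilde\ell_k$ and $\tilde n_k$ be the functions supplied by Lemma~\ref{lem:inner} at step $k$, conditionally on the past. We average them along with the iterates:
$$\ell_0\equiv g(x_0),\qquad n_0\equiv0,\qquad(\ell_{k+1},n_{k+1}):=q\,(\ell_k,n_k)+(1-q)\,(\tilde\ell_k,\tilde n_k).$$
Writing $e_k:=\nabla n_k$, we have
\begin{equation}\label{eqn:model}
\ell_k\le g+q^k(g(x_0)-g),\qquad\nabla\ell_k=a_k-e_k,\qquad\|\nabla\ell_k\|\le L,\qquad\EE\|e_k\|^2\le\frac{5\sigma^2}{sT}.
\end{equation}
The last estimate holds because the vectors $\nabla\tilde n_k$ are martingale differences and $\frac{(1-q)^2}{1-q^2}=s$.

\begin{lem}[Energy of the averaged iterates]\label{lem:avg}
For every $k\le N$, we have
$$M_k^2+\frac{\EE[(g-\ell_k)(x_k)]}{\mu_k}\le\sigma^2\left(1+\frac{80k}T\right)+18\sigma\sqrt{\frac sT}\,\sum_{j<k}(M_j+2\sigma).$$
\end{lem}
\begin{proof}
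The first relation in \eqref{eqn:relations} holds by the definition of $b_k$. The second follows from $\frac{1-q}s=1+q$, since
$$x_{k+1}+\tau_ka_{k+1}=q(x_k+\tau_ka_k)+(1-q)x_k+(1+q)(y_k-x_k)=y_k-q\tau_kb_k.$$
Define the gaps $\Gamma_k:=(g-\ell_k-n_k)(x_k)$ and $\tilde\Gamma_k:=(g-\tilde\ell_k-\tilde n_k)(\tilde x_k)$. The affine functions subtracted here have slopes $a_k$ and $\tilde a_k$. Convexity of $g$ therefore gives
\begin{align*}
\Gamma_{k+1}&\le q\Gamma_k+(1-q)\tilde\Gamma_k+q(1-q)\langle\tilde a_k-a_k,\tilde x_k-x_k\rangle\\
&=q\Gamma_k+(1-q)\tilde\Gamma_k+\tfrac q{1-q}\langle a_{k+1}-a_k,x_{k+1}-x_k\rangle.
\end{align*}
Dividing by $\mu_{k+1}=q\mu_k$, we arrive at
$$\frac{\Gamma_{k+1}}{\mu_{k+1}}\le\frac{\Gamma_k}{\mu_k}+\frac{4s^2\tilde\Gamma_k}{\tau_k}+\frac{1-s^2}{\tau_k}\langle a_{k+1}-a_k,x_{k+1}-x_k\rangle.$$
Add \eqref{eqn:energy_a} and \eqref{eqn:energy_b} to this inequality. The inner products involving $a$ cancel, and the right side of \eqref{eqn:energy_b} is nonpositive. Since $E(a_0,b_0)=\Gamma_0=0$, summing and invoking Lemma~\ref{lem:inner} yields
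\begin{equation}\label{eqn:noisy}
M_k^2+\frac{\EE\Gamma_k}{\mu_k}\le s^2\EE\|a_k\|^2+\frac{80ks^2L^2}T\le\sigma^2\left(1+\frac{80k}T\right).
\end{equation}

It remains to estimate $\EE\,n_k(x_k)$. From $\EE\,\tilde n_k(x_k)=0$, we deduce
\begin{equation}\label{eqn:noise}
\EE\,n_{k+1}(x_{k+1})=q\,\EE\,n_k(x_k)+\EE\langle e_{k+1},x_{k+1}-x_k\rangle.
\end{equation}
By \eqref{eqn:xy}, the displacement equals
$$x_{k+1}-x_k=(1-q)\left(s^{-1}(y_k-x_k)-\tau_k\tilde a_k\right)=-2(1-q)\mu_k\big(m_k-sa_k+s(1-s)\tilde a_k\big).$$
As $\frac{1-q}q=\frac{2s}{1-s}\le4s$, its root mean square is at most $8s\mu_{k+1}(M_k+2\sigma)$. Dividing \eqref{eqn:noise} by $\mu_{k+1}$, and using Cauchy--Schwarz together with \eqref{eqn:model}, we get
$$\frac{\EE\,n_{k+1}(x_{k+1})}{\mu_{k+1}}\le\frac{\EE\,n_k(x_k)}{\mu_k}+8\sqrt5\,\sigma\sqrt{\frac sT}\,(M_k+2\sigma).$$
Sum these inequalities and add the result to \eqref{eqn:noisy}.
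\end{proof}

We are ready for the main guarantee. The parameter $\gamma$ governs how close the number of projections comes to the optimum.

\begin{thm}[Near-stationarity with few projections]\label{thm:main}
Let $x_0\in\cX$ be a point, possibly random and square integrable, with $\EE\varphi(x_0)-\inf\varphi\le\Delta$. Suppose $\varepsilon\le L/2$ and $\kappa=\rho\Delta/\varepsilon^2\ge1$. Fix $\gamma\in(0,1]$, put $\zeta:=\gamma/30$, and run Algorithm~\ref{alg:stoch} with
$$s=\frac\varepsilon{(1+\gamma)L},\qquad\tau_0=\frac{2(1-s)\Delta}{\zeta sL^2},\qquad N=\left\lceil\frac{\log(4\kappa/\zeta^2)}{\log(1/q)}\right\rceil,\qquad T=\left\lceil s\left(\frac{200N}\zeta\right)^2\right\rceil.$$
Then the output $y_N\in\cX$ satisfies $\EE\|\nabla\varphi_{1/\rho}(y_N)\|^2\le\varepsilon^2$. The numbers of projections and of stochastic subgradients are, respectively, at most
$$1+(1+2\gamma)\frac{\log(3600\kappa/\gamma^2)}{\omega}\qquad\textrm{and}\qquad O\left(\frac{L^2}{\gamma^2\varepsilon^2}\log^3\frac{2\kappa}\gamma\right).$$
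\end{thm}
\begin{proof}
On $[0,\frac12]$, the derivative of $t\mapsto\log\frac{1+t}{1-t}$ lies between $2$ and $\frac83$. Consequently
$$2s\le\log(1/q)\le\tfrac83s\qquad\textrm{and}\qquad\omega\le\log(1/q)+\tfrac83\gamma s\le(1+2\gamma)\log(1/q).$$
The algorithm uses $N$ projections and $2NT$ subgradients, so both counts follow. The choice of parameters also ensures
$$Ns\ge1,\qquad\frac\Delta{\mu_0}=\zeta\sigma^2,\qquad q^N\le\zeta,\qquad\rho\mu_N\le\zeta,\qquad\EE\|e_N\|^2\le\left(\frac{\zeta\sigma}{80}\right)^2,$$
as well as $\frac{80N}T+108N\sqrt{s/T}\le\zeta$.

We claim that $M_k\le4\sigma$ for all $k\le N$. Suppose this is true for all indices smaller than $k$. Lemma~\ref{lem:avg} then gives
\begin{equation}\label{eqn:upper}
M_k^2+\mu_k^{-1}\EE[(g-\ell_k)(x_k)]\le(1+\zeta)\sigma^2.
\end{equation}
On the other hand, $g(x_k)\ge\inf\varphi-L\|x_k-y_k\|$, and so \eqref{eqn:model} and \eqref{eqn:xy} imply
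$$\mu_k^{-1}\EE[(g-\ell_k)(x_k)]\ge-\frac{q^k}{\mu_k}\big(\Delta+L\,\EE\|x_k-y_k\|\big)\ge-\zeta\sigma^2-2q^k\sigma(M_k+\sigma).$$
Combining the two estimates yields
\begin{equation}\label{eqn:Mk}
M_k^2\le(1+2\zeta)\sigma^2+2q^k\sigma(M_k+\sigma).
\end{equation}
Thus $M_k^2\le5\sigma^2+2\sigma M_k$, which forces $M_k\le4\sigma$ and proves the claim. Returning to \eqref{eqn:Mk} with $k=N$, we obtain the finer bound $M_N^2\le(1+12\zeta)\sigma^2$.

Now let $v:=\nabla\varphi_{1/\rho}(y_N)$ and $\hat y:=y_N-v/\rho\in\cX$, and define
$$R:=(g-\ell_N)(y_N)+q^N(g(x_0)-\inf\varphi).$$
Using \eqref{eqn:moreau}, then \eqref{eqn:model}, and finally $\langle b_N,y_N-\hat y\rangle\ge0$, we deduce
$$\rho^{-1}\|v\|^2\le g(y_N)-g(\hat y)\le R+\langle a_N-e_N,y_N-\hat y\rangle\le R+\rho^{-1}\langle m_N-e_N,v\rangle.$$
Hence $\|v\|^2\le\|m_N-e_N\|^2+2\rho R$. The function $g-\ell_N$ is $2L$-Lipschitz, so \eqref{eqn:upper} and \eqref{eqn:xy} give
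$$\mu_N^{-1}\EE R\le(1+\zeta)\sigma^2+4\sigma(M_N+\sigma)+\zeta\sigma^2\le23\sigma^2.$$
Altogether,
$$\EE\|v\|^2\le\left(M_N+\tfrac{\zeta\sigma}{80}\right)^2+46\zeta\sigma^2\le(1+60\zeta)\sigma^2\le(1+\gamma)^2\sigma^2=\varepsilon^2,$$
as required.
\end{proof}

The choice $\gamma=1/\log\kappa$ gives the upper bound in \eqref{eqn:answer}. If $\cX$ has diameter at most $D$, we may first run MOPES \cite{mopes} with $\delta=\varepsilon D$. This costs $O(1/\omega)$ projections and $O(L^2/\varepsilon^2)$ subgradients, and lets us take $\Delta=\varepsilon D$, that is, $\kappa=\rho D/\varepsilon$. For $\kappa\ge3$ and $\gamma=1$, the totals become
$$O\left(\frac L\varepsilon\log\frac{\rho D}\varepsilon\right)\textrm{ projections}\qquad\textrm{and}\qquad O\left(\frac{L^2}{\varepsilon^2}\log^3\frac{\rho D}\varepsilon\right)\textrm{ subgradients}.$$
In comparison with \eqref{eqn:old}, the saving in projections thus requires no additional subgradients, and the term $\rho^2D^2$ disappears. We do not claim that the power of the logarithm in the subgradient count is optimal.

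\subsection{A Matching Lower Bound}
We now allow an arbitrary randomized algorithm. It is given $L,\Delta,\rho,\varepsilon$, a point $x_0\in\cX$, and a complete description of $g$, and it may call $\proj_\cX$ at any points it likes. The hard instance is a chain of linear equations in the tradition of \cite{nemirovski}, whose links are divided between $g$ and $\cX$ as in \cite{ws}. To handle randomization we adapt the reduction to block Krylov methods from \cite{chewi}, and we hide the chain among many homogeneous copies of itself.

\begin{thm}[Lower bound]\label{thm:lower}
Let $L,\Delta,\rho>0$ and $0<\varepsilon\le L/2$, and let $N\geq 0$ be an integer with
$$N<\frac{\log\kappa-9}\omega.$$
Then there are a dimension $d$ and an $L$-Lipschitz convex function $g$ on $\R^d$ with the following property. For any randomized algorithm making at most $N$ projections, there are a closed convex set $\cX$ of diameter at most $2\Delta/\varepsilon$ and a point $x_0\in\cX$ with $\varphi(x_0)-\min\varphi\le\Delta$, for which the output $\bar x$ satisfies $\EE\|\nabla\varphi_{1/\rho}(\bar x)\|>\varepsilon$.
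\end{thm}
\begin{proof}
By the hypothesis on $N$, we can fix $s\in(\varepsilon/L,0.6)$ so close to $\varepsilon/L$ that, with $q=\frac{1-s}{1+s}$,
$$\varepsilon':=\min\left\{sL,~e^{-9}\,\frac{\rho\Delta}{sL}\,q^N\right\}>\varepsilon.$$
Put $r:=\lceil1/s\rceil$ and $n:=2r+N$. Since $\log(1/q)\le2.4s$ and $rs\le1.6$, we have $q^{2r}\ge2e^{-9}$. Below, $P_S$ denotes the orthogonal projection onto a subspace $S$.

\smallskip
\emph{The instance.} Define two subspaces of $\R^{2n}$ by
\begin{align*}
V_1&:=\{t:~t_{2j}=\sqrt q\,t_{2j-1}\textrm{ for }1\le j\le n\},\\
W_1&:=\{t:~t_1=0\textrm{ and }t_{2j+1}=\sqrt q\,t_{2j}\textrm{ for }1\le j<n\}.
\end{align*}
A vector $h\in W_1$ is parametrized by the numbers $c_j:=h_{2j}$. With the convention $c_0=0$, it satisfies
\begin{equation}\label{eqn:angle}
\dist^2(h;V_1)=\frac1{1+q}\sum_{j=1}^n(c_j-qc_{j-1})^2\ge\frac{(1-q)^2}{1+q}\|c\|^2\ge s^2\|h\|^2.
\end{equation}
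Let $\R^d$ be the product of $J$ copies of $\R^{2n}$, where $J$ will be large, and set
$$V:=V_1^J,\qquad W:=W_1^J,\qquad g:=L\cdot\dist(\cdot\,;V).$$
We identify $\R^{2n}$ with the first copy, and write $F_j$ for the span of its first $2j$ coordinate vectors. Define $x^*\in V_1$ by $x^*_i:=\frac{\Delta\sqrt r}{L}q^{i/2}$, and let $\cA:=x^*+W$. By \eqref{eqn:angle},
\begin{equation}\label{eqn:sharp}
g(x^*)=0\qquad\textrm{and}\qquad g(x)\ge sL\|x-x^*\|\quad\textrm{for all }x\in\cA.
\end{equation}
The equations defining $V$ involve disjoint sets of coordinates, and so do those defining $\cA$. Hence $P_VF_j\subseteq F_j$ and $\proj_\cA(F_j)\subseteq F_{j+1}$ for $j<n$.

Let $x^\circ:=x^*-h$, where $h\in W_1$ has parameters $c_j=x_{2j}^*\min\{1,j/r\}$. Then $x^\circ\in\cA\cap F_r$. Moreover, $c_j-qc_{j-1}$ equals $x^*_{2j}/r$ for $j\le r$ and vanishes for $j>r$. It follows from \eqref{eqn:angle} that $g(x^\circ)\le\Delta$, and then from \eqref{eqn:sharp} that $\|x^\circ-x^*\|\le\Delta/\varepsilon$. Inspecting the last $r$ coordinates of $x^*$, we also find
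\begin{equation}\label{eqn:tail}
\dist(x^*;F_{r+N})\ge\frac{\Delta r}L\,q^{n}\ge2e^{-9}\,\frac\Delta{sL}\,q^N.
\end{equation}

Let $U$ be uniformly distributed on the group of orthogonal maps that preserve $V$, and note that $g\circ U=g$. We take $x_0:=Ux^\circ$, and we let $\cX$ be the intersection of $U\cA$ with the closed ball of radius $\Delta/\varepsilon$ around $x_0$. The point $Ux^*$ lies in $\cX$ and minimizes $\varphi$. By \eqref{eqn:sharp}, subgradients of $\varphi$ at all other points have norm at least $sL$. Thus \eqref{eqn:moreau} gives
\begin{equation}\label{eqn:grad_lower}
\|\nabla\varphi_{1/\rho}(x)\|\ge\min\left\{sL,~\rho\|U^{-1}x-x^*\|\right\}\qquad\textrm{for all }x\in\R^d.
\end{equation}
Projecting onto $\cX$ amounts to projecting onto $U\cA$ and then onto the ball, which the algorithm knows. We may therefore assume that the oracle returns $\proj_{U\cA}$, and that it is called exactly $N$ times.

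\smallskip
\emph{What the algorithm learns.} For a subspace $S$, let $[S]:=P_VS+P_{V^\perp}S$ be the smallest $P_V$-invariant subspace containing $S$. Take independent standard Gaussian vectors $\eta_1,\ldots,\eta_{N+1}$ in $\R^d$, and define
$$K_0:=\{0\},\qquad K_k':=[K_{k-1}+\R\eta_k],\qquad K_k:=[K_k'+P_WK_k'].$$
Fix the internal randomness of the algorithm. We generate $U$ gradually as the algorithm runs. At each moment, $U$ has been specified on a subspace $S=[S]$, and conditionally on the past it is uniform among the group elements with that restriction. Initially $S=F_r$, which determines $x_0$.

Suppose that $S\subseteq F_{r+k-1}+K_{k-1}$ when the $k$th query $z$ is made. Decompose $z$ along the three orthogonal subspaces $US$, $V\cap(US)^\perp$, and $V^\perp\cap(US)^\perp$. The preimage under $U$ of the first component is a known element of $S$. The preimages of the other two are conditionally independent, and uniform on spheres of known radii in $V\cap S^\perp$ and $V^\perp\cap S^\perp$. We generate them by rescaling the projections of $\eta_k$ onto these two subspaces, and we adjoin them to $S$. These projections lie in $S+[\R\eta_k]$, and therefore
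\begin{equation}\label{eqn:query}
U^{-1}z\in F_{r+k-1}+K_k'.
\end{equation}
The map $\proj_\cA$ is affine with linear part $P_W$, so $y:=\proj_\cA(U^{-1}z)$ lies in $F_{r+k}+P_WK_k'$. We adjoin $P_Vy$ and $P_{V^\perp}y$ to $S$, sample $U$ on the enlarged subspace, and return the answer $Uy$. Now $S\subseteq F_{r+k}+K_k$, which completes the induction.

Treating the output $\bar x$ as one more query, we conclude from \eqref{eqn:query} that
$$U^{-1}\bar x\in F_{r+N}+K,\qquad\textrm{where }K:=K'_{N+1}.$$

\smallskip
\emph{The random directions do not help.} The dimension of $K$ is at most a number $C_N$ depending only on $N$. Permutations of the $J$ copies commute with $P_V$ and $P_W$ and preserve the law of the vectors $\eta_k$. They consequently preserve the law of $K$. If $Q$ denotes the orthogonal projection onto the first copy, then
$$\EE\,\tr(QP_KQ)=\frac{\EE\dim K}J\le\frac{C_N}J.$$
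By Markov's inequality, this trace is at most $\frac34$ with probability at least $1-2C_N/J$. On that event, every vector $u$ in the first copy satisfies $\|P_Ku\|^2\le\frac34\|u\|^2$, and hence $\dist(u;K)\ge\frac12\|u\|$. Applying this to all $u\in x^*+F_{r+N}$ and using \eqref{eqn:tail}, we obtain
$$\|U^{-1}\bar x-x^*\|\ge\tfrac12\,\dist(x^*;F_{r+N})\ge e^{-9}\,\frac\Delta{sL}\,q^N.$$
In view of \eqref{eqn:grad_lower}, we have shown
$$\EE\|\nabla\varphi_{1/\rho}(\bar x)\|\ge\left(1-\frac{2C_N}J\right)\varepsilon',$$
where the expectation is over both $U$ and the algorithm. The right side exceeds $\varepsilon$ once $J$ is large, and the choice of $J$ does not depend on the algorithm. Some realization of $U$ then provides the required instance.
\end{proof}

This proves the lower bound in \eqref{eqn:answer}. Taking $\Delta=\varepsilon D/2$ gives its counterpart for sets of diameter at most $D$.

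\end{document}
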